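\documentclass{article}
\usepackage{amsthm, amsmath, amsfonts, amssymb, fullpage, booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}

\title{Treatable from the Start: A Forward Proof of the Sharp Bounds for Oracle Treatment Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequentially randomized trial can reveal how often any given treatment regime succeeds, but not how many patients would succeed under at least one regime. \citet{shahn2026} found sharp bounds on this fraction. The original proof of sharpness works backward in time, constructing distributions for entire counterfactual subtrees and repeatedly conditioning and recoupling them. Here, we replace that induction with one explicit transition rule, run forward from baseline. A uniform score settles at the outset whether a patient is treatable, and the rule generates potential outcomes that bear this out. The same formula attains both endpoints and every value between them, with discrete or continuous covariates.
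\end{abstract}

\section{Introduction}

Patients with chronic illness are usually treated in stages, with each choice informed by how the earlier ones went. Methods for optimal dynamic treatment regimes \citep{murphy2003,robins2004} seek the rule that does best on average. A patient who fails under that rule may nonetheless be `treatable', in that some other course of treatment would have worked. Or the patient may be `doomed' whatever is done \citep{greenland1986}. The size of the treatable group is a ceiling on what personalization can deliver.

Since each patient follows only one course, data can in general only bound this size. For a single decision, the problem goes back to the inequalities of \citet{frechet1935} for a union of events, and related causal bounds appear in \citet{tian2000}, \citet{galanter2024} and \citet{shu2026}. For multiple decisions, \citet[Theorem 1]{shahn2026} showed that two Bellman-type recursions give sharp bounds. We know of no other proof of that theorem. In this note, we give a simpler one. Rather than building the potential outcomes and then rearranging them until the right fraction of patients is treatable, we first declare who is treatable and then sample each potential outcome once.

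The ingredients are familiar. Our argument that the bounds are valid fills in the sketch in \citet{shahn2026}. That paper also represents success events by intervals and recovers a distribution by mixing two of its conditionals, and we use both devices. A similar arrangement of intervals appears in \citet[Lemma 12]{shu2026}. Auxiliary uniform variables under the graph of a function are standard in rejection and slice sampling \citep{neal2003}, and reweighting a transition by a value function is the idea behind the $h$-transform of \citet{doob1957}. The lower endpoint also has a relative in cryptography. \citet{lanzenberger2020} express the best adaptive advantage in distinguishing two random systems through distributions over deterministic systems, and we recall a version for games in \citet{lanzenberger2023} that corresponds to attaining the lower endpoint when all variables are finite. Our proof does not invoke any of these results.

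\section{Setting}

We work in the setting of \citet{shahn2026}. Treatments $A_0,\ldots,A_{T-1}$ take values in $\{1,\ldots,k\}$. Histories are $H_0=L_0$ and $H_{t+1}=(H_t,A_t,L_{t+1})$, where the covariates $L_t$ take values in standard Borel spaces and $L_T=Y\in\{0,1\}$ indicates success. The observed distribution factors as
\begin{equation}
P_0(dh_0)\prod_{t=0}^{T-1}\pi_t(a_t\mid h_t)\,K_t(dh_{t+1}\mid h_t,a_t).
\label{eq:observed}
\end{equation}
Here $\pi_t$ is the propensity score, and $K_t(\cdot\mid h,a)$ extends $(h,a)$ by a draw from the conditional distribution of $L_{t+1}$. We fix versions of these kernels throughout.

Write $\bar a_t=(a_0,\ldots,a_t)$ and $\bar a=\bar a_{T-1}$. Each patient has counterfactual histories $H_{t+1}(\bar a_t)$, and $Y(\bar a)$ is the last entry of $H_T(\bar a)$. A rule $d\in\cD$ chooses each treatment from the current history, and $Y(d)$ is the outcome at the end of the sequence it produces. Every sequence is produced by some rule, so the treatable fraction is
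\[
V^{\mathrm{perfect}}=\E\Big\{\sup_{d\in\cD}Y(d)\Big\}=\E\Big\{\max_{\bar a}Y(\bar a)\Big\}.
\]
The assumptions are as follows.

\paragraph{Sequential consistency} $H_{t+1}=H_{t+1}(\bar A_t)$ for each $t$. In particular, $Y=Y(\bar A)$.

\paragraph{Sequential positivity} $\pi_t(a\mid h)>0$ whenever treatment $a$ is available at history $h$.

\paragraph{Strong sequential exchangeability} $A_t\mathrel{\perp\!\!\!\perp}\mathcal C_t\mid H_t$ for each $t$, where $\mathcal C_t$ collects the counterfactual histories and outcomes under all sequences that extend $\bar A_{t-1}$.

\medskip

A finest fully randomized causally interpreted structured tree graph (FFRCISTG) model is also assumed \citep{robins1986,richardson2013}. When only treatments can be intervened on, its independence conditions concern one treatment sequence at a time and follow from strong exchangeability. Appendix B covers the version in which covariates can be intervened on too.

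Treatment menus may vary with time and history. To spare notation, we agree that once an unavailable treatment is given, all later covariates take a dummy value and $Y=0$, both in the counterfactuals and in the kernels $K_t$. This only adds zeros to the maxima and sums in this note. Countable menus are handled by reading maxima as suprema.

\section{Bounds for binary outcomes}

Let $v_T^-(h)=v_T^+(h)$ be the outcome recorded in the complete history $h$. For $t=T-1,\ldots,0$, put
\begin{gather*}
q_t^\pm(h,a)=\int v_{t+1}^\pm(h')\,K_t(dh'\mid h,a),\\
v_t^-(h)=\max_a q_t^-(h,a),
\qquad
v_t^+(h)=\min\Big\{1,\sum_a q_t^+(h,a)\Big\},
\end{gather*}
and let $V^\pm=\E\{v_0^\pm(H_0)\}$. These are the recursions of \citet{shahn2026}, started at time $T$ so that the last decision is not a special case.

\begin{theorem}[Sharp bounds; \citealp{shahn2026}]\label{theorem1}
The assumptions of Section 2 imply
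\[
V^-\le V^{\mathrm{perfect}}\le V^+.
\]
Each point of $[V^-,V^+]$, including both endpoints, equals $V^{\mathrm{perfect}}$ for some joint distribution of observed and counterfactual variables that satisfies these assumptions and has observed distribution \eqref{eq:observed}.
\end{theorem}

Appendix A gives the full proof. The idea behind sharpness is this. Choose either sign and drop it from the notation. Attach to the history $H_t$ an unobserved uniform score $U_t$, and call the state $(H_t,U_t)$ \emph{good} if $U_t<v_t(H_t)$. At history $h$, cover the good scores $[0,v_t(h))$ exactly by intervals of lengths $q_t(h,a)$, one for each treatment. Then apply the following rule for every treatment $a$.
\begin{quote}
Draw the next history from $K_t(\cdot\mid h,a)$ together with a new uniform score, conditional on the new state being good if the current score lies in the interval for $a$, and on its not being good otherwise.
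\end{quote}
The current score falls in the interval with probability $q_t(h,a)$, which is also the probability that an unconditioned draw is good. So the conditioning averages out and leaves no trace in the data. Meanwhile, a state is good exactly when one of its successors is, and a final state is good exactly when $Y=1$. The treatable patients are therefore those with $U_0<v_0(H_0)$, and they make up a fraction $\E\{v_0(H_0)\}$ of the population.

\subsection*{A numerical illustration}

In the binary example of \citet{shahn2026}, treatment $A$ or $B$ is followed by an early response indicator $R$ and then by treatment $C$ or $D$. The response rate is $.50$ after $A$ and $.40$ after $B$. The table lists the intervals given by formula \eqref{eq:interval} of Appendix A. In the last four rows, their lengths are the trial's final success probabilities.

\begin{center}
\begin{tabular}{llllll}
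\toprule
History & Treatments & \multicolumn{2}{c}{Intervals for $V^-=.210$} & \multicolumn{2}{c}{Intervals for $V^+=.296$}\\
\midrule
Baseline & $A,\ B$ & $[0,.210)$ & $[.168,.210)$ & $[0,.240)$ & $[.240,.296)$\\
$A$, $R=1$ & $C,\ D$ & $[0,.32)$ & $[.28,.32)$ & $[0,.32)$ & $[.32,.36)$\\
$A$, $R=0$ & $C,\ D$ & $[0,.02)$ & $[0,.10)$ & $[0,.02)$ & $[.02,.12)$\\
$B$, $R=1$ & $C,\ D$ & $[0,.06)$ & $[.04,.06)$ & $[0,.06)$ & $[.06,.08)$\\
$B$, $R=0$ & $C,\ D$ & $[0,.03)$ & $[.02,.03)$ & $[0,.03)$ & $[.03,.04)$\\
\bottomrule
\end{tabular}
\end{center}

Consider the lower endpoint and initial treatment $A$. A patient with $U_0<.21$ moves to a good state. With probability $.50(.32)/.21$, the patient responds and has $U_1<.32$, so $C$ succeeds. Otherwise the patient does not respond and has $U_1<.10$, so $D$ succeeds. A patient with $U_0\ge.21$ fails under every sequence, and responds to $A$ with probability $.50(.68)/.79$. The overall response rate under $A$ is $.16+.34=.50$, as in the trial.

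\section{Discussion}

The original proof carries a joint distribution for a whole counterfactual subtree through a backward induction. At each stage it selects such a distribution for every next history, averages the selections, conditions each branch on containing a successful path, and recouples the branches, using a different coupling for each endpoint. With continuous covariates, the selections must also be measurable in the history, a point left implicit there.

The forward proof needs no distributions on subtrees and no selections. The only distribution it conditions is that of a single transition, and the conditioning event is an inequality known in advance. One formula serves for all times and both endpoints, and its measurability is evident. Checking it takes one integral over a uniform score and one identity between intervals. The formula can also be used directly to simulate populations with any treatable fraction that the data allow.

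\citet{shahn2026} also discusses bounded continuous outcomes. Applying Theorem \ref{theorem1} to $\I\{Y>x\}$ recovers the bounds given there at each threshold $x$. Their simultaneous attainment at all thresholds is a separate claim, which we have not revisited.

\section*{Appendix}
\subsection*{Appendix A: Proof of the theorem}

\paragraph{Validity}
Let $M_t(a)$ be the largest counterfactual outcome over sequences beginning with $(\bar A_{t-1},a)$. Put $M_t=\max_aM_t(a)$ and $M_T=Y$, so that $M_t(A_t)=M_{t+1}$. We claim that
\[
v_t^-(H_t)\le\E(M_t\mid H_t)\le v_t^+(H_t)\quad\text{almost surely}.
\]
At $t=T$ all three terms equal $Y$. Suppose the claim holds at $t+1$. Since $M_t(a)$ is a function of $\mathcal C_t$, exchangeability, positivity and iterated expectations give, for available $a$,
\[
\E\{M_t(a)\mid H_t\}
=\E\{\E(M_{t+1}\mid H_{t+1})\mid H_t,A_t=a\}
\in[q_t^-(H_t,a),\,q_t^+(H_t,a)].
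\]
For unavailable $a$, both $M_t(a)$ and $q_t^\pm(H_t,a)$ vanish. Taking conditional expectations in $M_t(a)\le M_t$, $M_t\le1$ and $M_t\le\sum_aM_t(a)$ proves the claim at $t$. Averaging at $t=0$ gives $V^-\le V^{\mathrm{perfect}}\le V^+$.

\paragraph{The construction}
Fix $\lambda\in[0,1]$, and let $v_t=(1-\lambda)v_t^-+\lambda v_t^+$ and $q_t=(1-\lambda)q_t^-+\lambda q_t^+$. The linear inequalities
\[
0\le q_t(h,a)\le v_t(h)\le1,\qquad v_t(h)\le\sum_b q_t(h,b)
\]
hold for both signs, and hence for every $\lambda$. Define
\begin{equation}
J_t(h,a)=[\,r_a-q_t(h,a),\ r_a),
\qquad
r_a=\min\Big\{v_t(h),\ \sum_{b\le a}q_t(h,b)\Big\}.
\label{eq:interval}
\end{equation}
The $r_a$ rise from $r_0=0$ to $v_t(h)$, and $0\le r_a-q_t(h,a)\le r_{a-1}$. Hence
\begin{equation}
\bigcup_aJ_t(h,a)=[0,v_t(h)).
\label{eq:cover}
\end{equation}

A state is a pair $(h,u)$ with $u\in[0,1)$, and the good states at time $t$ form the set $G_t=\{(h,u):u<v_t(h)\}$. Let $\mu_{h,a}$ be the product of $K_t(\cdot\mid h,a)$ and the uniform distribution on $[0,1)$. By the definition of $q_t^\pm$, we have $\mu_{h,a}(G_{t+1})=q_t(h,a)$.

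Draw $H_0\sim P_0$ and an independent uniform $U_0$. From each state $(h,u)$ at time $t<T$, draw one successor for every treatment $a$, each with fresh randomness, from
\begin{equation}
Q_t(\cdot\mid h,u,a)=
\begin{cases}
\mu_{h,a}(\,\cdot\cap G_{t+1})\,/\,q_t(h,a), & u\in J_t(h,a),\\[2pt]
\mu_{h,a}(\,\cdot\cap G_{t+1}^c)\,/\,\{1-q_t(h,a)\}, & u\notin J_t(h,a).
\end{cases}
\label{eq:rule}
\end{equation}
A case with zero denominator never arises, since $J_t(h,a)$ is empty when $q_t(h,a)=0$ and is $[0,1)$ when $q_t(h,a)=1$. Every term is measurable in $(h,u)$, so $Q_t$ is a probability kernel. Define $H_{t+1}(\bar a_t)$ to be the history in the state reached along $\bar a_t$. This specifies all the counterfactuals.

\paragraph{The oracle value}
By \eqref{eq:rule}, the successor of $(h,u)$ under $a$ is good if and only if $u\in J_t(h,a)$. By \eqref{eq:cover}, a state is therefore good if and only if it has a good successor. A state at time $T$ is good if and only if its outcome is 1. Thus, almost surely,
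\[
\max_{\bar a}Y(\bar a)=\I\{U_0<v_0(H_0)\},
\]
and $V^{\mathrm{perfect}}=\E\{v_0(H_0)\}=(1-\lambda)V^-+\lambda V^+$.

\paragraph{Compatibility}
Because $J_t(h,a)$ has length $q_t(h,a)$, the denominators in \eqref{eq:rule} cancel when we average over the score:
\begin{equation}
\int_0^1Q_t(\cdot\mid h,u,a)\,du=\mu_{h,a}.
\label{eq:average}
\end{equation}
So if the current score is uniform and independent of the current history, then the next history follows $K_t$, and the next score is again uniform and independent of its history. The premise holds at baseline, and hence all along any fixed sequence $\bar a$. Therefore $H_T(\bar a)$ has distribution $P_0(dh_0)\prod_tK_t(dh_{t+1}\mid h_t,a_t)$.

Finally, for $t=0,\ldots,T-1$, draw $A_t$ from $\pi_t(\cdot\mid H_t)$ by applying its quantile function to a fresh uniform variable $\xi_t$, and set $H_{t+1}=H_{t+1}(\bar A_t)$. Consistency and positivity hold by construction. Strong exchangeability holds because $\xi_t$ is independent of $(H_t,\mathcal C_t)$. Given all counterfactuals, the probability that $\bar A=\bar a$ is $\prod_t\pi_t\{a_t\mid H_t(\bar a_{t-1})\}$. Multiplying by the distribution of $H_T(\bar a)$ gives \eqref{eq:observed}, which completes the proof. \qed

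\subsection*{Appendix B: Interventions on covariates}

If every variable can be intervened on, the FFRCISTG model posits one-step-ahead counterfactuals $A_t[h]$ and $L_{t+1}[h,a]$, from which all others follow by recursive substitution. It requires that, for each fixed complete history with initial segments $h_t$ and treatments $a_t$, the variables
\[
L_0,\qquad A_t[h_t],\qquad L_{t+1}[h_t,a_t]\qquad(t=0,\ldots,T-1)
\]
be mutually independent \citep{richardson2013}. The additional counterfactuals play no part in $V^{\mathrm{perfect}}$, and we can fill them in with independent noise.

Let $A_t[h]$ be the $\xi_t$-quantile of $\pi_t(\cdot\mid h)$. On the event $H_t(\bar a_{t-1})=h_t$, let $L_{t+1}[h_t,a_t]$ be the last entry of $H_{t+1}(\bar a_t)$. Off that event, let it be the last entry of a draw from $K_t(\cdot\mid h_t,a_t)$, made with a fresh uniform variable $\eta_t$. (Any probability kernel into a standard Borel space can be realized as a measurable function of its argument and a uniform variable; see \citealp[Lemma 3.22]{kallenberg2002}.) Recursive substitution then returns the observed variables and the counterfactuals of Appendix A.

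Now condition on $H_t(\bar a_{t-1})$ and $\eta_0,\ldots,\eta_{t-1}$, which determine $L_0$ and all $L_{s+1}[h_s,a_s]$ with $s<t$. The variable $L_{t+1}[h_t,a_t]$ then has the fixed distribution prescribed by $K_t(\cdot\mid h_t,a_t)$. This follows from \eqref{eq:average} on the event above, and from the definition off it. So each covariate in the list is independent of the earlier ones. The $A_t[h_t]$ depend only on the separate variables $\xi_t$, and the required mutual independence follows.

\end{document}
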